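# Inferring a Single Pattern Language by the Most Fitting Covers Can Require Examples of Busy Beaver Length

Claude

*Autonomous unpublished manuscript*

**Abstract**

The most fitting cover strategy of Ng and Shinohara conjectures a language that contains the sample and has the fewest words up to a length $\ell$. Their learners let $\ell$ grow with the data, and rely on finite sets called witnesses of minimality. We determine how long the words of a witness must be for a single non-erasing pattern, over any finite alphabet with at least two letters. For patterns of length at most $n$ the worst case is $BB(\Theta(n\log n))$, where $BB(j)$ is the largest output of a program of at most $j$ bits. It is $BB(\Theta(n))$ when the number of variables is bounded by a sufficiently large constant. The same bounds hold for the convergence time of the learner that takes $\ell$ to be the number of examples, when the target is listed in order of length. In contrast, words of length at most $n$ suffice if $\ell$ is kept at the length of the shortest example.

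*Key words:* Pattern Languages, Inductive Inference, Most Fitting Covers, Witnesses of Minimality, Busy Beaver Function

## 1 Introduction

This paper asks how much positive data [5] is needed to learn a pattern language [1] by counting words. Ng and Shinohara [11] proposed the *fittest cover* strategy (FC): among the languages that contain the sample, choose one with the fewest words of length at most $\ell$. They studied two learners. ***FCLnrTxtLen*** takes $\ell$ to be the number of examples read, and ***FCLnrConLen*** takes it to be the length of the longest example. The first identifies an indexed family exactly when every member has a *witness of minimality*. This is a finite subset such that, for all large $\ell$, no language of the family containing it has fewer words than the target. The second has a similar characterization, for families of infinite languages, by *witnesses of neighborhood minimality*.

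For the pattern languages, witnesses are obtained in [11] from characteristic sets, and the same route is taken for tree patterns in [12]. As noted in [11], the words in characteristic sets have no recursive length bound, since inclusion of pattern languages is undecidable [6]. Inclusion remains undecidable over fixed alphabets [4], with boundedly many variables [2], and without constants [13].

These results give no lower bound for witnesses. A characteristic set must refute every language that misses a word of the target, whereas a witness need only refute the languages that have fewer words. There is good reason to expect the second task to be far easier. A pattern language can be learned from its shortest words [1,8]. Moreover, if a different language $L(q)$ contains all words of $L(p)$ up to a length $t\ge|p|$, then it contains strictly more words up to that length. If $t$ is enormous, it is hard to see how omitting some words longer than $t$ could make up for this surplus.

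We show that it can. Over every finite alphabet with at least two letters, and for all large $n$, we construct patterns $p$ and $q$ of length at most $n$ with the following property. The language $L(q)$ contains all words of $L(p)$ up to length $BB(\Omega(n\log n))$, and yet for every large $\ell$ it has strictly fewer words than $L(p)$ up to length $\ell$ (Theorem 10). Witnesses of both kinds are therefore as long as characteristic sets in the worst case, up to a constant factor in the argument of $BB$ (Theorem 11). In particular, Corollaries 7 and 8 of [11] cannot be improved to give a recursive bound on the data, even for one pattern.

The competitor $q$ overtakes $p$ early enough to mislead ***FCLnrTxtLen*** on the text that lists $L(p)$ in order of length. It also does so on random examples whose substitution lengths have sufficiently thin tails (Corollary 12). The cause is the growth of $\ell$. If $\ell$ is kept at the length of the shortest example, FC learns a pattern from its shortest words, and all its conjectures are minimal under inclusion (Proposition 4).

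The construction compares complements. The pattern $p$ says that some instance of a pattern $A$ occurs several times. The pattern $q$ says that an instance of $A$ occurs and is followed by certain test words. An instance of $A$ that does not encode a halting computation contains suitable test words as factors, so $L(q)$ contains the short words of $L(p)$. For one very long instance $f$, however, every choice of test words contains a different instance of $A$. A word outside $L(q)$ may thus use $f$ as often as it likes, and a word outside $L(p)$ may not. This one extra factor raises the exponential growth rate of the complement, which eventually outweighs the whole surplus of $L(q)$.

## 2 Preliminaries

We mostly follow the notation of [11]. Fix a finite alphabet $\Sigma$ with $\sigma=card(\Sigma)\ge2$, and distinct letters $a,b\in\Sigma$. All constants may depend on $\Sigma$, and logarithms are binary. For a set $S$ of words, $S^{\le\ell}$ is the set of its words of length at most $\ell$. The lengths of its shortest and longest words are $\lfloor S\rfloor$ and $\lceil S\rceil$. A *factor* is a contiguous subword. A sequence is *square-free* if it has no non-empty factor $yy$.

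A *pattern* is a non-empty word of letters from $\Sigma$ and variables. Unless called erasing, a *substitution* $\theta$ maps each variable to a word in $\Sigma^+$. The language $L(p)$ consists of all the words $p\theta$, and $L(Q)=\bigcup_{q\in Q}L(q)$. We write $\bar p$ for the word obtained by replacing each variable of $p$ with $a$. The class of all patterns is $\mathbf P$, and the class of those with at most $m$ distinct variables is $\mathbf P_m$. The languages of a class $\mathcal P$ form $\mathcal L(\mathcal P)$.

Fix a partial recursive function $\varphi$ from binary strings to natural numbers that is universal: for each partial recursive $\psi$ there is a string $e_0$ with $\varphi(e_0e)=\psi(e)$ for all $e$. Let $BB(j)$ be the largest defined value $\varphi(e)$ with $|e|\le j$ (cf. [9]). This function eventually exceeds every recursive function. We write $BB(\Theta(g(n)))$ for a quantity that lies between $BB(c\,g(n))$ and $BB(C\,g(n))$ for some constants $c,C>0$ and all large $n$.

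### 2.1 Inductive inference

A *text* for $L$ is an infinite sequence whose entries are exactly the words of $L$. The *ordered text* lists $L$ by length and then lexicographically, repeating the last word if $L$ is finite.

A solution of $\mathbf{FC}(\mathcal L,S,1,\ell)$ is a language $L\in\mathcal L$ that minimizes $card(L^{\le\ell})$ subject to $S\subseteq L$. Having read $j$ examples, which form the set $S$, ***FCLnrTxtLen*** conjectures a solution for $\ell=j$, and ***FCLnrConLen*** conjectures one for $\ell=\lceil S\rceil$. Our results do not depend on how ties are broken.

**Definition 1 ([11])** *Within a class $\mathcal L$, a finite set $S\subseteq L$ is*

*(1) a* characteristic set *for $L$ if every $L'\in\mathcal L$ that contains $S$ contains $L$;*

*(2) a* witness of minimality *for $L$ if, for all large $\ell$, every $L'\in\mathcal L$ that contains $S$ has $card(L^{\le\ell})\le card(L'^{\le\ell})$;*

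*(3) a* witness of neighborhood minimality *for $L$ if, for each finite $S'$ with $S\subseteq S'\subseteq L$, every $L'\in\mathcal L$ that contains $S'$ has $card(L^{\le\lceil S'\rceil})\le card(L'^{\le\lceil S'\rceil})$.*

Property (1) implies the other two. Each property passes to larger finite subsets of $L$.

**Definition 2** *Let $p\in\mathcal P$, and work within $\mathcal L(\mathcal P)$. We write $char(p)$, $wit(p)$ and $nwit(p)$ for the least $t$ such that $L(p)^{\le t}$ has property (1), (2) and (3), respectively. We write $conv(p)$ for the least number of examples from which on **FCLnrTxtLen** always conjectures $L(p)$ on the ordered text for $L(p)$.*

## 3 Upper bounds for a single pattern

We start with a fact that goes back to Angluin [1].

**Lemma 3** *If $\ell\ge|p|$ and $L(p)^{\le\ell}=L(q)^{\le\ell}$, then $L(p)=L(q)$.*

*Proof.* The two languages have the same shortest words, so $|p|=|q|$. A position holds a constant exactly when all shortest words agree there. Two other positions hold the same variable exactly when they carry equal letters in every shortest word. So $p$ and $q$ differ only in the names of their variables. ∎

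**Proposition 4** *Let $\mathcal P$ be a class of patterns and $S$ a finite non-empty set of words.*

*(1) If $\ell\ge\lfloor S\rfloor$, each solution of $\mathbf{FC}(\mathcal L(\mathcal P),S,1,\ell)$ is minimal under inclusion among the languages of $\mathcal L(\mathcal P)$ that contain $S$.*

*(2) Let $p\in\mathcal P$, $S\subseteq L(p)$ and $\ell\ge|p|$. If $S$ contains $L(p)^{\le\ell}$ or a characteristic set for $L(p)$, then $L(p)$ is the only solution.*

*Proof.* (1) A solution $L(p)$ has $|p|\le\lfloor S\rfloor\le\ell$. If $S\subseteq L(q)\subseteq L(p)$ with $q\in\mathcal P$, optimality gives $L(q)^{\le\ell}=L(p)^{\le\ell}$, and Lemma 3 applies.

(2) Each $L(q)\supseteq S$ with $q\in\mathcal P$ has $L(q)^{\le\ell}\supseteq L(p)^{\le\ell}$. By Lemma 3 this inclusion is proper unless $L(q)=L(p)$. ∎

So FC with $\ell=\lfloor S\rfloor$ is correct forever once the words of length $|p|$ have appeared. For growing $\ell$ we have the following much weaker guarantee, which will turn out to be tight.

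**Proposition 5** *If $|p|\le n$, the four quantities of Definition 2 are at most $BB(O(n\log n))$ for $\mathcal P=\mathbf P$. They are at most $BB(O(n))$ for $\mathcal P=\mathbf P_m$ with $m$ fixed.*

*Proof.* For each $q\in\mathcal P$ with $|q|\le|p|$ and $L(p)\not\subseteq L(q)$, take the length of a shortest word in $L(p)-L(q)$. Let $t$ be the maximum of $|p|$ and these lengths. A pattern whose language contains $L(p)^{\le t}$ is no longer than $p$, so $L(p)^{\le t}$ is a characteristic set. It has fewer than $\sigma^{t+1}$ words, and hence $conv(p)\le\sigma^{t+1}$ by Proposition 4(2). Thus all four quantities are at most $\sigma^{t+1}$.

The length of a shortest word in $L(p)-L(q)$ is a partial recursive function of $(p,q)$. Up to renaming, such a pair is described by $O(n\log n)$ bits, or by $O(n)$ bits in $\mathbf P_m$. So $\sigma^{t+1}$ is the output of a program of that size. ∎

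## 4 A competitor with fewer words

### 4.1 Allowing one more factor

We first measure the effect of allowing a single forbidden word. Step 1 below is a standard counting argument for power-free words; see Bui and Rosenfeld [3] for the argument and its history. We also use Thue's theorem that an infinite square-free word over three letters exists [14].

**Lemma 6** *Let $\mathcal F\subseteq\Sigma^*$ consist of words $y^6$, where $|y|\ge10$ and $y$ begins and ends with $b$. Suppose that $f\in\mathcal F$ has no proper factor in $\mathcal F$, and let $K\ge1$. Let $Y$ be the set of words with no factor in $\mathcal F-\{f\}$. Let $Z$ be the set of words that are not of the form $z_0gz_1\cdots gz_K$ with $g\in\mathcal F$ and all $z_i\in\Sigma^+$. Then*
$$card(Z^{\le\ell})<card(Y^{\le\ell})\qquad\text{for all }\ell\ge K\,2^{C|f|},$$
*where $C$ depends only on $\Sigma$.*

*Proof.* Let $P=|f|$, and let $X\subseteq Y$ be the set of words with no factor in $\mathcal F$. Let $X_n$ and $Y_n$ be the numbers of words of length $n$ in $X$ and $Y$. For a set $U$ of words put $wt_\mu(U)=\sum_{w\in U}\mu^{-|w|}$.

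*Step 1.* We show by induction that $X_{n+1}\ge\frac32X_n$. A word of length $n+1$ in $X\Sigma-X$ ends with some $y^6\in\mathcal F$. It is determined by $j=|y|$ and its prefix of length $n+1-j$, which is in $X$. Hence
$$X_{n+1}\ge\Big(2-\sum_{j\ge10}(2/3)^{j-1}\Big)X_n\ge\tfrac32X_n .$$
Call a word of $X$ *clean* if it has no prefix or suffix $yy$ with $|y|\ge10$. By the same argument, at most $2\sum_{j\ge10}(2/3)^jX_n<X_n/2$ words of length $n$ in $X$ are not clean.

*Step 2.* Let $w_1,\dots,w_m$ be clean words whose sequence of lengths is square-free, and let
$$W=(a^Pfa^P)\,w_1\,(a^Pfa^P)\,w_2\cdots(a^Pfa^P)\,w_m .$$
Call the displayed words $a^P$ *pads*. We show that the displayed copies of $f$ are the only occurrences of members of $\mathcal F$ in $W$. It follows that $W\in Y$ and that $W$ determines $w_1,\dots,w_m$.

An occurrence of $y^6\in\mathcal F$ begins and ends outside the pads. If it contains no pad, it lies within some $w_i$ or within a displayed $f$, and so it is a displayed $f$. In particular every occurrence of $f$ is displayed, since an occurrence containing a pad is longer than $P$.

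Suppose that it contains a pad. Then $|y|>P$, because every factor of $y^6$ of length $|y|$ contains $b$. There are two cases.

(Case I) It contains a displayed $f$. By periodicity, $f$ starts at some position $i$ in the first copy of $y$, and also at $i+|y|$ and $i+2|y|$. The shift by $|y|$ maps the starting positions of $f$ in $[i,i+|y|]$ onto those in $[i+|y|,i+2|y|]$. Consecutive starting positions differ by the numbers $|w_j|+3P$. So the sequence of lengths contains a square, a contradiction.

(Case II) It contains no displayed $f$. Then it lies within some $fa^Pw_ia^Pf$, or within $fa^Pw_i$ for $i=m$. At most $4P<4|y|$ of its letters lie outside $w_i$. As it contains a pad, its part inside $w_i$ is a prefix or suffix of $w_i$. This part has period $|y|$ and length over $2|y|$, so $w_i$ is not clean, a contradiction.

*Step 3.* The set $Y$ is closed under factors. By Fekete's lemma, $\lambda=\lim Y_n^{1/n}$ exists and $Y_n\ge\lambda^n$ for all $n$. Step 1 gives $3/2\le\lambda\le\sigma$. We show that
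$$wt_\lambda(X)\le G,\qquad\text{where }G=6\sigma^{3P+2}.$$

Suppose that, for each residue $i$ modulo 3, the clean words of length congruent to $i$ have $\lambda$-weight over $\lambda^{3P}$. Choose a finite subset for each residue, of weight at least $(1+\varepsilon)\lambda^{3P}$ for some $\varepsilon>0$. In Step 2, let $w_j$ range over the subset named by the $j$th letter of an infinite square-free word on $\{0,1,2\}$. This gives $wt_\lambda(Y^{\le cm})\ge(1+\varepsilon)^m$ for some $c$ and all $m$. That is impossible, since $Y_n\lambda^{-n}=2^{o(n)}$.

By Step 1, some residue $i$ therefore has $\sum_{n\equiv i}X_n\lambda^{-n}\le2\lambda^{3P}$. For any $n$, the number $n'\equiv i$ among $n,n+1,n+2$ satisfies $X_n\lambda^{-n}\le\lambda^2X_{n'}\lambda^{-n'}$. Summing over $n$ gives the bound.

*Step 4.* By Step 3, some $d$ with $4\le d\le4G+3$ has $X_d\le\lambda^d/4$. Put $\mu=\lambda2^{-1/d}$. Then $\mu>5/4$, $X_d\mu^{-d}\le1/2$, and $\mu^{-n}\le2\lambda^{-n}$ for $n\le d$. Each word of $X$ is a product of words of $X$ of length $d$ and one shorter word of $X$. Hence $wt_\mu(X)\le4G$.

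*Step 5.* A *segment* is a word outside $X$ whose proper prefixes are all in $X$. Every word is a product of segments followed by a word of $X$. For each segment fix a suffix $y^6\in\mathcal F$, and call $|y|$ its period. A segment of period $j$ is determined by the word of $X$ left after deleting its last $j$ letters. So these segments have $\mu$-weight at most $4G(4/5)^j$.

Call a segment *short* if its period is at most $j_0=\lceil\log_{5/4}(32G)\rceil$. The short segments have total weight at most $16G$, and the others at most $1/2$.

A word of $Z$ has at most $E=2K\sigma^{j_0+1}$ short segments. Otherwise $2K+1$ of them would end with the same $g\in\mathcal F$, and the even-numbered ones among these would give a factorization $z_0gz_1\cdots gz_K$. Therefore
$$wt_\mu(Z)\le\sum_{e=0}^{E}(16G)^e\,2^{e+1}\,4G\le(32G)^{E+1}.$$
For $\ell>d(E+1)\log(32G)$ we obtain
$$card(Z^{\le\ell})\le\mu^\ell\,wt_\mu(Z)\le\lambda^\ell\,2^{-\ell/d}(32G)^{E+1}<\lambda^\ell\le Y_\ell .$$
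Since $G=2^{O(P)}$ and $j_0=O(P)$, the threshold on $\ell$ is at most $K2^{O(P)}$. ∎

### 4.2 The two patterns

The next theorem turns one word of $L(\alpha)$ that $Q$ misses into a reversal of the counts.

**Theorem 7** *For every set $Q=\{\beta_1,\dots,\beta_r\}$ of patterns and every $h\ge1$ there are constants $K_0$ and $C$ as follows. For each pattern $\alpha$ and each $K\ge K_0$ there are patterns $p$ and $q$, of length at most $CK|\alpha|$ and with at most $K+C$ variables besides those of $\alpha$, such that:*

*(a) each of $p$ and $q$ begins with a variable that occurs once in it, and $p$ contains $K$ disjoint copies of $\alpha$;*

*(b) if $\alpha\theta\in L(Q)$, then $p\theta\in L(q)$;*

*(c) if $s\in L(\alpha)-L(Q)$ has no factor $b^h$, then $card(L(q)^{\le\ell})<card(L(p)^{\le\ell})$ for all $\ell\ge K2^{C|s|}$.*

*Proof.* We may increase $h$ so that $h\ge4$ and $h>|\beta_j|$ for all $j$. We may also assume that $\alpha,\beta_1,\dots,\beta_r$ have pairwise disjoint variables. All variables introduced below are new. Define the markers
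$$\rhd=bab^{h+2}a,\qquad \#=ab^{h+1}a .$$
A *block* with *fields* $f_1,\dots,f_\nu$ is
$$[f_1,\dots,f_\nu]\ =\ \rhd\,f_1\,\#\,f_2\,\#\cdots f_\nu\,\#\,b .$$
A *slot* is a triple $(j,c,d)$ with $1\le j\le r$ and distinct $c,d\in\Sigma$. Every block has $\nu=3+2r\sigma(\sigma-1)$ fields: two leading fields, then two for each slot in a fixed order, then a last field. We use three kinds of blocks.

(1) $D=[t,\alpha,\dots,t]$. Here $t$ is a variable, and slot $(j,c,d)$ holds $wcw'$ and $wdw''$, with separate variables $w,w',w''$ for each slot. In any instance of $D$, the two fields of each slot differ.

(2) A *type* $\tau$ assigns to each $j$ three letters $c_j,d_j,e_j$ with $c_j\ne d_j$. Let $E_\tau=[t_\tau,\bar\alpha,\dots,t_\tau]$, where $t_\tau$ is a variable. For each $j$, slot $(j,c_j,d_j)$ holds $a\alpha e_ja$ and $a\beta_je_ja$. Every other slot $(j,c,d)$ holds $aca$ and $ada$.

(3) Number the pairs $(\tau,j)$ from $1$ to $J$. If $(\tau,j)$ has number $i$, obtain $M_i$ from $E_\tau$ by replacing $t_\tau$ with $a^i$, $\beta_j$ with $\alpha$, and each other $\beta_{j'}$ with $\bar\beta_{j'}$. In $M_i$, the two fields of some slot are equal.

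With a further variable $v$, put
$$\Gamma=(M_1vb)^6\cdots(M_Jvb)^6,\qquad B=D\,\Gamma\,b,\qquad A=B^6,\qquad R_\tau=(E_\tau vb)^6 .$$
List the types as $\tau_1,\dots,\tau_T$, let $K_0=T+1$, and define
$$p=z_0\,A\,z_1\,A\,z_2\cdots A\,z_K,\qquad q=z_0\,A\,z_1\,R_{\tau_1}z_2\cdots R_{\tau_T}z_{T+1}.$$
Part (a) and the bounds on the size are immediate.

For Part (b), let $\alpha\theta\in L(\beta_j)$. Keep $\theta$ on the variables of $A$. Substitute for the variables of $\beta_j$ so that it becomes $\alpha\theta$, and send the variables of the other $\beta_{j'}$ to $a$. Send $t_\tau$ to $a^i$, where $i$ is the number of $(\tau,j)$. Then $R_\tau$ becomes $(M_ivb)^6\theta$, a factor of $A\theta$. Match the $A$ of $q$ with the first copy of $A\theta$ in $p\theta$, and match $R_{\tau_1},\dots,R_{\tau_T}$ inside the next $T$ copies. The remaining stretches are non-empty, so $p\theta\in L(q)$.

For Part (c), let $H=|s|+J+h+4$. Choose $\theta^*$ with $\alpha\theta^*=s$, $t\theta^*=a^H$ and $v\theta^*=\bar\Gamma$, sending the slot variables of $D$ to $a$. Put $f=A\theta^*$. As $|\alpha|\le|s|$, we have $|f|=O(|s|)$.

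**Claim 8** *If $A\theta$ is a factor of $f$, then $A\theta=f$, $\alpha\theta=s$ and $v\theta=\bar\Gamma$.*

*Proof of Claim.* The blocks of $f$ are $\delta_0=D\theta^*$, the words $\delta_i=M_i\theta^*$, and the words $\bar M_i$ inside the copies of $\bar\Gamma$. None of $s$, $\bar\alpha$ and the $\bar\beta_j$ contains $b^h$, so no field contains $b^{h+1}$. Each field is flanked by letters $a$, and the runs of $b$ between blocks have length at most 4. Hence $\rhd$ and $\#$ occur in $f$ only where the construction displays them.

Cut $f$ into *pieces* just before each $\rhd$. The word $B\theta^*$ is cut as
$$\delta_0\,(\delta_1\,\iota^{6J})^6\cdots(\delta_J\,\iota^{6J})^6,$$
where each $\iota$ stands for some $\bar M_i$ followed by $ab$, $abb$ or $abbb$. The pieces $\delta_0,\dots,\delta_J$ differ from each other in their first fields. They differ from every $\iota$ in what follows the last $\#$.

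Let $y=B\theta$, and consider an occurrence of $y^6$ in $f$. Since $y$ begins with $\rhd$, each of the first five copies of $y$ consists of the same sequence of whole pieces, say $k$ of them. The pattern $B$ displays $\kappa=6J+1$ markers $\rhd$, so $k\ge\kappa$. Thus some $\delta_i$ is a piece of $y$.

Suppose that $\delta_0$ is not a piece of $y$. Then the five copies lie within one copy of $B\theta^*$. There $\delta_i$ occurs exactly six times, at intervals of $\kappa$ pieces. So $\kappa$ divides $k$ and $4k\le5\kappa$, which gives $k=\kappa$. Every $\rhd$ in $y$ is then one displayed by $B$, and $D\theta$ is a single piece other than $\delta_0$. This piece has exactly $\nu$ markers $\#$, which must be those displayed by $D$. So $D\theta$ has the same fields as an instance of some $M_{i'}$. This is impossible, as one slot of $M_{i'}$ has equal fields.

Hence $\delta_0$ is a piece of $y$. Its occurrences in $f$ are $|B\theta^*|$ apart, so $|y|\ge|B\theta^*|$. It follows that $y=B\theta^*$ and $A\theta=f$.

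Now $D\theta$ is a prefix of $B\theta^*$. The first $\#$ displayed by $D$ falls on or after the first $\#$ of $B\theta^*$, so $(t\theta)\#$ begins with $a^H\#$. Hence $\#a^H\#$ starts at the $(\nu-1)$th $\#$ displayed by $D$. By the choice of $H$, the only occurrence of $\#a^H\#$ in $B\theta^*$ starts at the $(\nu-1)$th $\#$ of that word. So the first $\nu-1$ fields of $D\theta$ and $\delta_0$ agree. The last field repeats the first, so $D\theta=\delta_0$ and $\alpha\theta=s$.

The variables of $M_i$ occur only inside copies of $\alpha$, so $M_i\theta=\delta_i$. The equation $\Gamma\theta=\Gamma\theta^*$ now determines the length of $v\theta$, and then its value. □

By the Claim, Lemma 6 applies to $\mathcal F=L(A)$ and $f$. Its set $Z$ is the complement of $L(p)$. Part (c) will follow once we show that $Y$ lies in the complement of $L(q)$.

Suppose that $q\theta\in Y$. Its factor $A\theta$ must equal $f$, so $\alpha\theta=s$ and $v\theta=\bar\Gamma$. For each $j$ we have $\beta_j\theta\ne s$. So there is a letter $e_j$ such that $se_j$ and $(\beta_j\theta)e_j$ carry different letters at some position. Indeed, if one of $s$ and $\beta_j\theta$ is a prefix of the other, take $e_j$ different from the next letter of the longer word; otherwise any $e_j$ will do. Let $c_j$ and $d_j$ be the letters at the first such position. This defines a type $\tau$.

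In $E_\tau\theta$, every slot $(j,c,d)$ holds words $wcw'$ and $wdw''$ with $w,w',w''$ non-empty. Hence $E_\tau\theta=D\theta'$ for some $\theta'$ that sends $v$ and the variables of $\alpha$ to $a$. Then $\Gamma\theta'=\bar\Gamma=v\theta$, and so $R_\tau\theta=A\theta'$. This factor of $q\theta$ must also equal $f$. The Claim now gives $v\theta'=\bar\Gamma$, whereas $v\theta'=a$. ∎

## 5 Lower bounds for witnesses and learners

### 5.1 Encoding computations

We now supply $\alpha$ and $Q$. Listing the possible errors in a computation by patterns, with a unary word as a yardstick, is the method of [6,4,2]. We give a version with the length estimates that we need.

A *machine* is deterministic. It has states $1,2,\dots$ (finitely many), $k\ge1$ counters that start at zero, and a one-way input over $\{a,b\}$. Its initial state is not halting. A step depends on the state, on which counters are zero, and on the next input letter or the end of the input. It changes each counter by at most one and may consume that letter. Such machines simulate Turing machines [10].

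An *input pattern* has its constants in $\{a,b\}$ and has no factor $bb$. Its *unary instances* are obtained by substituting words of $a^+$.

**Lemma 9** *For each machine there are a finite set $Q$ of patterns and constants $h$ and $C$ as follows. Let $I$ be an input pattern, and suppose that the machine halts on exactly one unary instance of $I$, after $\rho$ steps. Then there are an integer $\Lambda\ge\rho$ and a pattern $\alpha$ of length at most $C|I|$, with two variables $x,u$ besides those of $I$, such that:*

*(a) if $\alpha\theta\notin L(Q)$, then $|x\theta|\ge\Lambda$;*

*(b) some word of $L(\alpha)-L(Q)$ has length at most $C\Lambda$ and no factor $b^h$.*

*Proof.* We use the pairing $\langle s,s'\rangle=sas'sbs'$, familiar from word equations [7]. It is injective on words, because its two halves differ at exactly one position. Longer tuples are formed by nesting.

A configuration with state $i$, counters $n_1,\dots,n_k$ and unread input $y$ has the code
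$$a^i\,b\,a^{n_1+1}\,b\cdots a^{n_k+1}\,b\,a\,y\,a\,bb .$$
The code determines the configuration and begins with $a$. If $y$ has no factor $bb$, the code contains $bb$ only at its end. Let $\gamma$ be the code of the initial configuration with $I$ in place of the input. Let $U$ be $u$ followed by the variables of $I$. Put
$$\alpha=\langle\,bb\,\gamma\,x\,bbb,\ I,\ U,\ u,\dots,u\,\rangle,$$
with $k$ copies of $u$ at the end.

There are finitely many cases of a step. For each case, let $F$ and $F'$ be patterns for the codes before and after it. In $F$, the value of counter $i$ is written $y_ia$ if it is non-zero, and a non-empty unread input is written as its first letter followed by $y_0$. A tuple of words has an *error* if one of the following holds.

(E1) Its third component contains a letter other than $a$.

(E2) Its fourth component is a factor of its first.

(E3) For some case and some possibly empty values of $y_0,\dots,y_k$:

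- the unread input in $F$ is a suffix of the second component;
- $y_i$ is a prefix of component $3+i$, for $1\le i\le k$; and
- the first component contains $bbF$ followed by a word that differs from $F'$ at a position where both have a letter.

Each kind of error is described by finitely many tuples of patterns under erasing substitutions. This is clear for (E1) and (E2). For (E3), use the tuples
$$\langle\,w\,bb\,F\,F''\,w',\ w_0F_{in},\ w'',\ y_1w_1,\dots,y_kw_k\,\rangle .$$
Here $F_{in}$ is the unread input in $F$, and $F''$ is chosen from a position of $F'$ and letters $c\ne d$. If the position holds the constant $c$, then $F''$ is the part of $F'$ before it, followed by $d$. If it holds a variable $y$, then $F''$ is the part before it followed by $y'd$, and $y$ is replaced by $y'cy''$ throughout the tuple.

Let $Q$ consist of all patterns obtained from these tuples by deleting a set of variables. Then $\alpha\theta\in L(Q)$ exactly when $\alpha\theta$ has an error.

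Let $\gamma_0,\dots,\gamma_\rho$ be the codes of the halting computation in the statement, and put $\Lambda=|\gamma_1\cdots\gamma_\rho|-3\ge\rho$.

For Part (a), let $\alpha\theta$ have no error, and let $W$ be its first component. By (E1), $I\theta$ is a unary instance and $u\theta\in a^+$. By (E2), every run of $a$ in $W$ is shorter than $u\theta$.

Let $\gamma'_0,\gamma'_1,\dots$ code the computation on $I\theta$. The word $bb\gamma'_0$ is a prefix of $W$. Suppose that $bb\gamma'_0\cdots\gamma'_i$ is a prefix and $\gamma'_i$ is not halting. Then $\gamma'_i$ is an instance of some $F$ that meets the first two conditions of (E3). So the rest of $W$ agrees with $\gamma'_{i+1}$ wherever both have a letter. As $W$ contains $bbb$, it is not a prefix of $bb\gamma'_0\cdots\gamma'_{i+1}$. Hence the latter word is a prefix of $W$.

Since $W$ is finite, the machine halts on $I\theta$, and the computation is $\gamma_0,\dots,\gamma_\rho$. Thus $\gamma_1\cdots\gamma_\rho$ is a prefix of $(x\theta)bbb$, and $|x\theta|\ge\Lambda$.

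For Part (b), take the halting instance of $I$, with $x\theta=\gamma_1\cdots\gamma_\rho a$ and $u\theta=a^{|W|}$, where $W$ is again the first component. Errors (E1) and (E2) are absent. In an error (E3), $F$ would become the code of a non-halting configuration, preceded by $bb$ in $W$. It would therefore be a displayed $\gamma_i$ with $i<\rho$. But then $F'$ becomes $\gamma_{i+1}$, which does follow it. So there is no error.

A step changes the length of a code by a bounded amount, so $|\gamma_0|=O(\Lambda)$ and $|\alpha\theta|=O(\Lambda)$. No component contains $b^4$, and $\alpha\theta$ is a product of boundedly many components and letters. This gives $h$. ∎

### 5.2 Witnesses and convergence

**Theorem 10** *There are constants $c>0$ and $m_0$ as follows. For every large $n$ there are patterns $p,q$ of length at most $n$ and integers $t,\ell_0\ge BB(cn\log n)$ such that:*

*(1) $L(p)^{\le t}\subseteq L(q)$ and $card(L(p)^{\le t})\ge\ell_0$;*

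*(2) $card(L(q)^{\le\ell})<card(L(p)^{\le\ell})$ for all $\ell\ge\ell_0$;*

*(3) $L(p)\cap L(q)$ has words of every length from $|p|$ on;*

*(4) $p\theta\in L(q)$ whenever $\theta$ sends each variable to a word shorter than $c\log\ell_0$.*

*The same holds with $p,q\in\mathbf P_{m_0}$ and $BB(cn)$ in place of $BB(cn\log n)$.*

*Proof.* For $\pi\in\{1,\dots,j\}^j$, let $e(\pi)$ be the binary string whose rank, by length and then lexicographically, is the lexicographic rank of $\pi$. Every string of length at most $j\log j-1$ arises in this way.

Take a machine that runs forever unless its input has the form
$$ab\,a^2b\cdots a^jb\ a^{\pi_1}b\cdots a^{\pi_j}b$$
for some $j$ and $\pi$. On such an input it computes $\varphi(e(\pi))$, makes at least that many further steps, and halts. For a given large $j$, choose $\pi$ with $\varphi(e(\pi))=BB(j\log j-1)$, and let
$$I=x_1b\cdots x_jb\ x_{\pi_1}b\cdots x_{\pi_j}b .$$
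Then $|I|=4j$, and the machine halts on exactly one unary instance of $I$. Lemma 9 gives $\alpha$ and $\Lambda\ge BB(j\log j-1)$, and we may assume $\Lambda\ge2$. The set $Q$ and the number $h$ do not depend on $j$.

Apply Theorem 7, with the word of Lemma 9(b) as $s$. The inequality in (2) holds for $\ell\ge K2^{C'\Lambda}$, where $C'$ depends on neither $j$ nor $K$. Fix a constant $K\ge K_0$ with $2^{K/2}\ge K2^{C'}$, and put
$$t=|p|+K(\Lambda-1)-1,\qquad \ell_0=2^{K(\Lambda-1)} .$$
Both numbers are at least $\Lambda$. The lengths of $p$ and $q$ are $O(j)$, so they are at most $n$ for some $j=\Theta(n)$. For a small enough $c\le1/K$, we then have $\Lambda\ge BB(cn\log n)$.

Since $\ell_0\ge2^{K\Lambda/2}\ge K2^{C'\Lambda}$, Part (2) holds.

If $p\theta\notin L(q)$, then $|x\theta|\ge\Lambda$ by Theorem 7(b) and Lemma 9(a). As $\Lambda>(\log\ell_0)/K$, this proves Part (4). The variable $x$ occurs at least $K$ times in $p$, so also $|p\theta|\ge|p|+K(\Lambda-1)>t$. Hence $L(p)^{\le t}\subseteq L(q)$. Let the first variable of $p$ range over the words of length $K(\Lambda-1)$, and send the others to $a$. This gives at least $\ell_0$ words of length $t$, and Part (1) follows.

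By Part (1), $\bar p\in L(q)$. By Theorem 7(a), all the words $a^i\bar p$ then lie in both languages, which is Part (3).

For the last statement, let $I$ be the constant word obtained from a binary string $e$ by writing $ab$ for 0 and $aab$ for 1. Use a machine that decodes $e$ and proceeds as before, and choose $|e|\le j$ with $\varphi(e)=BB(j)$. Now $\alpha$ has two variables, so $p$ and $q$ have boundedly many. The rest of the proof is unchanged. ∎

**Theorem 11** *Let $\Sigma$ be a finite alphabet with at least two letters, and let $g$ be any of $char$, $wit$, $nwit$ and $conv$.*

*(1) Within $\mathcal L(\mathbf P)$, the maximum of $g(p)$ over $|p|\le n$ is $BB(\Theta(n\log n))$.*

*(2) Within $\mathcal L(\mathbf P_m)$, for each fixed $m\ge m_0$, this maximum is $BB(\Theta(n))$.*

*Proof.* The upper bounds are Proposition 5. For the lower bounds take $p,q,t,\ell_0$ from Theorem 10, and let $S=L(p)^{\le t}$.

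By Parts (1) and (2) of that theorem, $S$ is not a witness of minimality. So $char(p)\ge wit(p)>t$.

By Part (3), we can add to $S$ a word of $L(p)\cap L(q)$ longer than both $t$ and $\ell_0$. The resulting set $S'$ lies in $L(q)$, which has fewer words than $L(p)$ up to length $\lceil S'\rceil$. So $nwit(p)>t$.

After $j=card(S)$ examples of the ordered text, ***FCLnrTxtLen*** conjectures a solution for the sample $S$ and the length $j$. As $j\ge\ell_0$, the language $L(p)$ is not a solution. So $conv(p)>\ell_0$. ∎

The same patterns also mislead the learner on random examples.

**Corollary 12** *Fix a distribution on $\Sigma^+$ under which the words of length at least $j$ have probability $2^{-\omega(j)}$; for example, let the length be one plus a Poisson variable and the letters be uniform. Let $p$ and $\ell_0\ge BB(cn\log n)$ be as in Theorem 10, and draw examples $p\theta$ by sampling the values of the variables independently from this distribution. With probability tending to 1 as $n\to\infty$, the conjecture of **FCLnrTxtLen** for $\mathcal L(\mathbf P)$ after $\ell_0$ examples is wrong.*

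*Proof.* By Theorem 10(4), the probability that one of these examples is outside $L(q)$ is at most $n\ell_0\,2^{-\omega(\log\ell_0)}$. This tends to 0, as $n\le\ell_0$ for large $n$. If all the examples are in $L(q)$, then $L(p)$ is not a solution, by Theorem 10(2). ∎

## 6 Concluding remarks

Raising $\ell$ is used in [11] to make fittest covers minimal under inclusion. For a single non-erasing pattern this is unnecessary, and letting $\ell$ grow with the data has a non-recursive cost. For targets of length at most $n$ we found the following.

(I) With $\ell=\lfloor S\rfloor$, examples of length at most $n$ suffice, and every conjecture is minimal under inclusion.

(II) The witnesses for ***FCLnrTxtLen*** and ***FCLnrConLen*** need words of length $BB(\Theta(n\log n))$ in the worst case. With a sufficiently large fixed bound on the number of variables, the length is $BB(\Theta(n))$.

(III) The same bounds hold for the convergence time of ***FCLnrTxtLen*** on the ordered text.

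The single pattern is the case in which this cost can be attributed to counting. With unions of two patterns, $L(q)$ is a proper subset of $L(p)\cup L(q)$ that agrees with it up to length $t$. No learner can tell these two languages apart from shorter examples.

We leave two questions open.

(1) Is there a recursive length bound for *approximate* witnesses, which need only exclude the languages that are smaller than the target by a factor $1+\varepsilon$? Our construction does not answer this, since both of its languages contain almost all long words.

(2) What is the least $m$ for which witnesses of minimality within $\mathcal L(\mathbf P_m)$ have no recursive length bound? Our $m_0$ is large and depends on the alphabet.
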